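\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,enumitem,parskip}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\mar}{\operatorname{mar}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Generalization Bounds of Stochastic Gradient Descent in\\
Deep ReLU Networks, Uniformly in Width and Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A priori generalization bounds for SGD on overparameterized deep networks come with a horizon.
Stability bounds become vacuous after a limited number of epochs, and kernel bounds end when the weights leave their initialization.
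We prove a bound without a horizon.
For ReLU networks of any depth and data with a kernel margin, SGD with a constant or slowly decaying stepsize has test error $O(1/n)$ at all times after a burn-in, although every layer moves infinitely far.
The constant does not depend on the width.
Three-layer networks are covered in the usual parameterizations, and deeper ones when their layers are initialized at well-separated scales.
The constant is large in the intrinsic dimension, and an exponential dependence is necessary: at every depth, SGD can first generalize and later fall to chance level.
The proofs use a width-free form of margin monotonicity and a quantitative chain rule that lets us analyze SGD on ReLU networks without smoothness.
\end{abstract}

\section{Introduction}

Neural networks are trained by stochastic gradient descent (SGD) with large stepsizes and for many epochs, often long after the training error has vanished.
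Algorithmic stability explains only the start of such a run.
For non-convex losses the classical bound needs stepsizes of order $1/t$ \citep{hardt}.
\citet{ma} showed that homogeneity permits stepsizes of order $1/\sqrt t$, because the stepsize felt by the direction of the weights can still be of order $1/t$.
Their bound assumes approximate smoothness and a lower bound on the training loss along the trajectory.
With $n$ samples, it is informative for $o(n^{1+c})$ steps, where $c$ depends on the loss.

Three other lines of work reach longer runs:
(a) neural tangent kernel (NTK) analyses \citep{jacot,caogu,chen,zhou};
(b) the implicit bias of homogeneous networks toward large margins \citep{lyuli,jtdir,ss};
(c) feature learning in two-layer networks \citep{cb,telgarsky}.
The guarantees of (a) stop when the weights leave a neighborhood of the initialization, and under the logistic loss they eventually do.
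Line (b) describes infinite time, but the margin that it certifies for a randomly initialized deep network vanishes as the width grows.
Line (c) relies on having a single hidden layer.
This leaves a basic question: \emph{does SGD on a very wide deep network keep generalizing if it is never stopped?}

This paper answers the question in both directions.
We prove that the normalized margin stays above a constant that depends on neither the width, the sample size, nor the time, and deduce a test error of $O(1/n)$.
We also show that the answer is negative when the sample is too small to cover the data, even on problems that the same run solves early in training.
We know of no earlier a priori bound for networks with more than two layers that is uniform in the width and holds along an entire unbounded trajectory.

\subsection{The Results in More Detail}

We train all $H$ layers of a fully connected ReLU network of width $m$ by multi-pass SGD on the logistic loss.
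The hidden layers start Gaussian and the output layer starts at zero.
The stepsizes are bounded and have a divergent sum, so $\eta_t=\eta$ and $\eta_t=\eta/\sqrt{t+1}$ are both allowed.
Nothing is assumed about the trajectory.
There are two assumptions on the data.
\begin{itemize}[nosep]
\item \textbf{Kernel Margin} (Assumption~\ref{as:margin}). The kernel of the initial features separates the classes with margin $\gamma$.
\item \textbf{Intrinsic Dimension} (Assumption~\ref{as:dim}). The inputs have covering dimension $k$. The ambient dimension is always a valid choice.
\end{itemize}
If the initialization scales are large and well separated, Theorem~\ref{thm:main} gives, with probability $1-\delta$,
\[
\bP_{(x,y)}\big[\,y\Phi(W_t;x)\le0\ \text{ for some }t\ge T_0\,\big]\le\frac{A+\log(4/\delta)}{n},
\qquad A=(2/\gamma)^{C(k+2)^H}.
\]
Here $\Phi$ is the network and $C$ depends only on $H$.
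The burn-in $T_0$ does not depend on the width.
The width needs to grow only like $\log n$, and it may be arbitrarily larger.

\textbf{Further Results.}
\emph{First}, three-layer networks need no separation of scales (Corollary~\ref{cor:three}).
\emph{Second}, at every depth and without separation, SGD keeps forever a normalized margin of order at least $\gamma^2n^{-(H-1)/2}$, whatever the width (Theorem~\ref{thm:opt}).
This also applies to samples with noisy labels.
\emph{Third}, $A$ must be at least exponential in $k$.
Theorem~\ref{thm:lower} gives a noiseless problem with constant margin on which the test error first drops to $O(n^{-1/2})$ and later rises to almost $1/2$.

\textbf{Ideas of the Proof.}
Margin monotonicity comes from Euler's identity: the inner product of a layer with its gradient equals the output.
The usual argument then pays the Frobenius norm of the layer, which is about $\sqrt m$ times its operator norm at initialization.
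We pay only for the part of the random matrix that the data can see, at the accuracy that the current margin requires.
If $Q$ is the inverse normalized margin, a layer then costs a factor $Q^{k/(k+2)}$.
The exponent is below one, so the resulting inequality bounds $Q$.
Separated scales make the layers pay one at a time.

The second difficulty is that SGD on a ReLU network has no descent lemma, since it may cross a kink at every step.
However, a Lipschitz path is almost affine at most dyadic scales.
We apply this to all neurons at once.
On average over $J$ scales, backpropagation then obeys the chain rule with error $O(J^{-1/4})$, independently of the number of neurons (Lemma~\ref{lem:chain}).
This slow rate is enough, because the effective stepsize under the logistic loss is exponentially small in the margin.

\subsection{Related Works}

\begin{table}[t]
\centering\small
\caption{Results on long training runs. GF denotes gradient flow.}
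\label{tab}
\begin{tabular}{@{}llll@{}}
\toprule
 & Model & Algorithm & Guarantee\\
\midrule
\citet{hardt} & smooth & SGD, $\eta_t\sim1/t$ & gap, $o(n^{1+c})$ steps\\
\citet{ma} & 3-homogeneous & SGD, $\eta_t\sim1/\sqrt t$ & gap, $o(n^{1+c})$ steps\\
\citet{chen} & deep ReLU & GD, one-pass SGD & test error, near initialization\\
\citet{lyuli} & homogeneous & GF; GD if smooth & margin, depends on width\\
\citet{telgarsky} & two-layer ReLU & GF & test error, all late times\\
\midrule
This paper & deep ReLU & SGD, constant $\eta$ & test error, all late times\\
\bottomrule
\end{tabular}
\end{table}

\textbf{Homogeneous Networks.}
Table~\ref{tab} lists the closest results.
\citet{lyuli} proved that a smoothed normalized margin increases once the data are fitted, and our argument starts from theirs.
\citet{telgarsky} combined an initial kernel phase with this monotonicity for two-layer gradient flow.
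We follow that plan.
What is new is the treatment of matrices between two wide layers, and of discrete steps.
\citet{cai} extend monotonicity to nearly homogeneous models when the margin dominates the non-homogeneous part.
The random initialization plays the role of that part here, but our margin does not dominate it at the start.
\citet{lyugrok} studied the passage from kernel to max-margin behavior and showed, for diagonal linear networks, that it can hurt the test error.
Theorem~\ref{thm:lower} proves such an effect for deep ReLU networks.

\textbf{SGD without Smoothness.}
\citet{davis} and \citet{bp} use a chain rule along curves to obtain asymptotic convergence.
\citet{ss} apply this approach to constant-step SGD on homogeneous networks, on the event that the normalized margin stays positive.
Theorem~\ref{thm:opt} shows that in our setting this event has high probability, with an explicit margin.
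The multiscale estimate behind our chain rule is the one-dimensional case of results of \citet{dorronsoro} and \citet{jones}.

\section{Homogeneity}\label{sec:setup}

\textbf{Data, Network and Algorithm.}
The sample $(x_i,y_i)_{i\le n}$ is drawn i.i.d.\ from a distribution $\cP$ on $\mathbb S^{d-1}\times\{-1,1\}$.
Let $\sigma(z)=\max\{z,0\}$.
Fix a depth $H\ge2$ and scales $\rho_1,\dots,\rho_{H-1}>0$, and let
\[
\Phi(W;x)=\frac{f(W;x)}{\rho_1\cdots\rho_{H-1}},\qquad
f(W;x)=W_H\,\sigma(W_{H-1}\cdots\sigma(W_1x)),
\]
where every hidden layer has width $m$.
For $l<H$ the entries of $W_l$ start as independent $N(0,2\rho_l^2/m)$ variables, and $W_H$ starts at zero.
With $\ell(z)=\log(1+e^{-z})$ and independent uniform indices $i_t\in\{1,\dots,n\}$, SGD is
\[
W_{t+1}=W_t-\eta_t\nabla_W\,\ell\big(y_{i_t}\Phi(W_t;x_{i_t})\big),
\qquad 0<\eta_t\le\eta,\qquad \sum_t\eta_t=\infty .
\]
Gradients are computed by backpropagation, with any fixed value $\sigma'(0)\in[0,1]$.

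Apart from the zero output layer, this includes the usual parameterizations.
The NTK parameterization is $\rho_l=\sqrt{m/2}$.
Scales independent of $m$ give the maximal update parameterization \citep{yanghu}.
The initialization of \citet{he}, with inputs of norm $\sqrt d$, becomes $\rho_1=m/\sqrt d$ and $\rho_l=\sqrt m$ for $l\ge2$ after multiplying the weights by $\sqrt m$ and the stepsizes by $m$.

\textbf{Normalized Margins.}
We write $\|\cdot\|$ for the Euclidean and Frobenius norms and $\|\cdot\|_\op$ for the operator norm. Define
\[
\mar_\op(W)=\frac{\min_iy_if(W;x_i)}{\prod_l\|W_l\|_\op},\qquad
\mar_F(W)=\frac{\min_iy_if(W;x_i)}{\prod_l\|W_l\|}.
\]
Neither changes when a layer is rescaled.

\textbf{Rescaled Dynamics.}
Put $\alpha=\min_{l<H}\rho_l$, $\rho_H=\alpha$, $V_l=W_l/\rho_l$ and $\lambda_l=\alpha^2/\rho_l^2$, so that $\lambda_l\le1=\lambda_H$.
Let $F_i(V)=y_if(V;x_i)$.
For an input $x$, the forward and backward passes are
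\[
h_0=x,\quad z_l=V_lh_{l-1},\quad h_l=\sigma(z_l);\qquad
b_H=1,\quad b_l=D_lV_{l+1}^\top b_{l+1},\quad D_l=\operatorname{diag}\sigma'(z_l).
\]

\begin{lemma}\label{lem:basic}
We have $y_i\Phi(W;x_i)=\alpha F_i(V)$, and the following hold.
\begin{enumerate}[nosep]
\item Effective stepsize: $V_{l,t+1}=V_{l,t}+\lambda_l\tilde\eta_t\nabla_lF_{i_t}(V_t)$, where $\tilde\eta_t=\eta_t\alpha^{-1}\big(1+e^{\alpha F_{i_t}(V_t)}\big)^{-1}$.
\item Euler's identity: $\nabla_lF_i=y_ib_lh_{l-1}^\top$ and $\ip{\nabla_lF_i(V)}{V_l}=F_i(V)$ for every layer $l$.
\end{enumerate}
\end{lemma}
\begin{proof}
Rescaling a layer by a positive number rescales $f$ by that number and leaves every $D_l$ unchanged.
This gives the formula for $\Phi$ and the first item.
Since $D_lz_l=h_l$, we have $b_l^\top z_l=b_{l+1}^\top z_{l+1}=\dots=z_H$, which gives the second.
\end{proof}

\textbf{Why Is Ordinary Margin Monotonicity Not Enough?}
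A kernel phase brings $\min_iF_i$ to order at most one.
At that point each of the $H-2$ square matrices $V_l$ has Frobenius norm of order $\sqrt m$.
Even for gradient flow, monotonicity of the Frobenius-normalized margin therefore certifies no more than $m^{-(H-2)/2}$.
It does not exclude that the mass of the random matrices later turns into a highly irregular predictor.

\section{Generalization at All Times}

We state the assumptions, then the main theorem, then its three-layer case.
We end with a margin bound for arbitrary labels.

\subsection{Assumptions}

Let $\varphi(u)=\big(\sqrt{1-u^2}+(\pi-\arccos u)u\big)/\pi$, and let $\cK$ be the $(H-1)$-fold composition of $\varphi$.
Then $\cK(\ip{x}{x'})$ is the infinite-width kernel of the last hidden layer \citep{dfs}.

\begin{assumption}[Kernel Margin]\label{as:margin}
For some $\gamma\in(0,1]$, a function $u$ in the unit ball of the reproducing kernel Hilbert space of this kernel satisfies $yu(x)\ge\gamma$ almost surely.
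\end{assumption}

For $H\ge3$ all Taylor coefficients of $\cK$ are positive, so this space contains all polynomials.
Assumption~\ref{as:margin} then holds, for some $\gamma$, whenever the two classes are at positive distance.

\begin{assumption}[Intrinsic Dimension]\label{as:dim}
For some $k\ge1$ and every $\epsilon\in(0,1]$, the support of $x$ is covered by at most $(3/\epsilon)^k$ closed balls of radius $\epsilon$.
\end{assumption}

This always holds with $k=d$. It extends to $\epsilon\in(1,3]$, where one ball suffices.

\subsection{Generalization at Any Depth}

Given $\delta\in(0,1/2)$ and numbers $A$ and $C$, put
\[
L=A+C\big(\eta+\log(n/\delta)\big),\qquad T_0=\min\Big\{t:\sum_{s<t}\eta_s>e^{2L}\Big\}.
\]
All our theorems use the size conditions
\begin{equation}\label{eq:size}
m\ge\max\{d,\ C\gamma^{-4}\log(n/\delta)\},\qquad \alpha\ge CL\gamma^{-4}.
\end{equation}

\begin{theorem}[Generalization Uniformly in Width and Time]\label{thm:main}
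For every $H\ge2$ there is a constant $C$ with the following property.
Let Assumptions~\ref{as:margin} and~\ref{as:dim} hold and put $A=(2/\gamma)^{C(k+2)^H}$.
Assume \eqref{eq:size}, and assume that any two of $\rho_1,\dots,\rho_{H-1}$ differ by a factor of at least $A$.
Then, with probability at least $1-\delta$ over the sample, the initialization and the indices:
\begin{enumerate}[label=(\roman*),nosep]
\item $\mar_\op(W_t)\ge1/A$ for all $t\ge T_0$;
\item $\bP_{(x,y)\sim\cP}\big[y\Phi(W_t;x)\le0\text{ for some }t\ge T_0\big]\le\big(A+\log(4/\delta)\big)/n$;
\item $\|W_{l,t}\|_\op\to\infty$ for every layer $l$, and $\liminf_{t\to\infty}\mar_F(W_t)\ge1/A$.
\end{enumerate}
\end{theorem}

\textbf{Remark: Stepsizes and Scales.}
The bound $\eta$ on the stepsizes is arbitrary, provided $\alpha$ satisfies \eqref{eq:size}.
For constant or $1/\sqrt t$ stepsizes, $T_0$ is polynomial in $n/\delta$ when the other parameters are fixed.
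If $\rho_l=m^{a_l}$ with distinct positive exponents, all conditions on the network hold for large $m$.
By Lemma~\ref{lem:basic}, separating the scales is equivalent to using layerwise stepsizes.

\textbf{Remark: The Run Leaves the Kernel Regime.}
By (iii), the initialization becomes a negligible part of every layer.
Also $\mar_F(W)\le\|W_l\|_\op/\|W_l\|$ for each $l$.
So the stable rank $\|W_l\|^2/\|W_l\|_\op^2$ of each square layer falls from order $m$ to at most $A^2+o(1)$.
The test error is controlled throughout this change.

\subsection{Generalization with Three Layers}

The three-homogeneous case, which is the main example of \citet{ma}, needs no separation.

\begin{corollary}\label{cor:three}
For $H=3$ and $k=d$, Theorem~\ref{thm:main} holds with no condition on the ratio $\rho_1/\rho_2$.
\end{corollary}

In particular it covers the NTK and He parameterizations at every sufficiently large width.

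\subsection{Optimization Performance for Arbitrary Labels}

The next result allows any labels and equal scales at every depth.

\begin{theorem}[Width-Free Margin]\label{thm:opt}
For every $H\ge2$ there is a constant $C$ with the following property.
Fix a sample whose empirical distribution satisfies Assumption~\ref{as:margin}, put $A=(2n/\gamma)^C$, and assume \eqref{eq:size}.
With probability at least $1-\delta$, $\|W_{l,t}\|_\op\to\infty$ for every $l$, and
\[
\min\Big\{\inf_{t\ge T_0}\mar_\op(W_t),\ \liminf_{t\to\infty}\mar_F(W_t)\Big\}\ \ge\ \frac{\gamma^2}{C\,n^{(H-1)/2}} .
\]
\end{theorem}

For $H\ge3$, every labeling of distinct inputs has some $\gamma>0$.
The margin above is too small to give a test error bound.
The next section shows that none can hold under these hypotheses.

\section{Generalization Can Be Lost}

At a suitable early time, Assumption~\ref{as:margin} alone gives a dimension-free bound.
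That guarantee does not survive further training.

\begin{theorem}[Late Loss of Generalization]\label{thm:lower}
For every $H\ge2$ there are $\gamma>0$ and $C$ with the following property.
For each integer $k\ge1$, some distribution in dimension $d=3^k$ satisfies Assumptions~\ref{as:margin} and~\ref{as:dim} and is such that, under the size conditions of Theorem~\ref{thm:opt}, with probability at least $1-\delta-2^{-n}$:
\begin{enumerate}[label=(\roman*),nosep]
\item at the first time when $\min_iy_i\Phi(W_t;x_i)\ge L$, the test error is at most $C\sqrt{\log(2/\delta)/n}$;
\item at all sufficiently large times, the test error is at least $\frac12\big(1-\frac{n}{3^k-1}\big)$.
\end{enumerate}
\end{theorem}

\textbf{Remark: Comparison with the Upper Bound.}
The width and scales can be chosen to satisfy the hypotheses of Theorems~\ref{thm:main} and~\ref{thm:lower} together.
Hence, for fixed depth and this $\gamma$, the sample size needed for a small error at all late times lies between $e^{\Omega(k)}$ and $e^{O(k^H)}$.
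The lower bound is exponential in the covering dimension and linear in the ambient one.

\section{Conclusion}

SGD with a constant stepsize on an arbitrarily wide deep ReLU network generalizes at all late times under the conditions of Theorem~\ref{thm:main}.
The price of never stopping is a dependence on dimension that early stopping avoids.

The results have three limits.
The test error bound needs separated classes, so it does not contain the finite-horizon bounds of \citet{ma}, which concern noisy labels and a different loss.
The constants $A$ and $T_0$ are very large.
For $H\ge4$ and equal scales we prove the margin bound of Theorem~\ref{thm:opt}, but we do not know whether Theorem~\ref{thm:main} holds.

\appendix
\section{Theoretical Results}

Section~\ref{app:chain} proves the chain rule.
Section~\ref{app:block} applies it to a block of SGD steps.
Section~\ref{app:warm} treats the initial phase, and Section~\ref{app:key} derives the inequality for the margin.
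The theorems follow in Sections~\ref{app:main} and~\ref{app:rest}.

\subsection{Notations}

The letters $C$ and $c$ denote large and small positive constants that depend only on $H$ and may change between occurrences.
Constants with subscripts are fixed.
A hypothesis such as $\Lambda\ge C$ asks for a sufficiently large such constant.
The initialization is $V^0$.
The margin and the soft margin are
\[
G(V)=\min_iF_i(V),\qquad S(V)=-\frac1\alpha\log\sum_ie^{-\alpha F_i(V)},\qquad G-\frac{\log n}\alpha\le S\le G .
\]
We use the following facts, which hold by induction on the layer.
If $\|x\|\le1$ and all layers have operator norm at most $6$, then $z_l$, $h_l$, $b_l$ and $\nabla_lF_i$ have norm at most $C$.
On the same set, $z_l$ and $h_l$ are $C$-Lipschitz in the weights.
For any weights, $h_l$ and $z_l$ are Lipschitz in $x\in\bR^d$ with constant $\prod_{l'\le l}\|V_{l'}\|_\op$.

\subsection{A Quantitative Chain Rule}\label{app:chain}

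Fix $\tau\in(0,1]$ and an integer $J\ge1$.
The dyadic intervals of level $j$ divide $[0,\tau]$ into $2^j$ equal parts.
The operator $E_j$ replaces a function by its average on each part.
Let $\bar\chi=4^{-J}\tau$, and let $\pi:[0,\tau]\to[0,\tau]$ be measurable with $s-\bar\chi\le\pi(s)\le s$.
In the application, $\pi(s)$ is the time of the latest SGD iterate.

\begin{lemma}[One Neuron]\label{lem:neuron}
Let $z:[0,\tau]\to\bR$ be Lipschitz, $h=\sigma\circ z$, and $D(s)=\sigma'(z(\pi(s)))$. Then
\[
\sum_{j=0}^{J-1}\big\|D\,E_j\dot z-E_j\dot h\big\|_{L^2}^2\le30\sqrt J\,\|\dot z\|_{L^2}^2 .
\]
\end{lemma}
\begin{proof}
The chord of a function on an interval is its affine interpolant at the endpoints.
For a dyadic interval $I$, let $|I|\beta_I(z)$ be the largest distance on $I$ between $z$ and its chord.
We first recall why
\begin{equation}\label{eq:jones}
\sum_I|I|\,\beta_I(z)^2\le4\|\dot z\|_{L^2}^2 .
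\end{equation}
Let $w_{I'}$ be the coefficients of $\dot z$ against the $L^2$-normalized Haar functions.
On $I$, the difference between $z$ and its chord is a sum of tents, one on each dyadic $I'\subseteq I$, of height $|w_{I'}||I'|^{1/2}/2$.
Tents of the same level do not overlap, so
\[
|I|^{1/2}\beta_I(z)\le\frac12\sum_{r\ge0}2^{-r/2}\Big(\sum_{I'\subseteq I,\ |I'|=2^{-r}|I|}w_{I'}^2\Big)^{1/2}.
\]
The inequalities of Minkowski and Bessel give \eqref{eq:jones}, since $\frac12\sum_r2^{-r/2}<2$.
The same bound holds for $\beta_I(h)$, because $|\dot h|\le|\dot z|$.

Fix $I$ of level $j<J$.
Let $v$ and $u$ be the values of $E_j\dot z$ and $E_j\dot h$ on $I$.
If $v=0$, then $u=0$ and $I$ contributes nothing.
Otherwise let $\hat z$ be the chord of $z$, let $s_0\in\bR$ be its zero, and let $\hat D=\mathbf 1\{\hat z>0\}$.
If $\phi$ is the average of $\hat D$ on $I$, then $u=\phi v$ and
\[
\int_I(\hat Dv-u)^2=\phi(1-\phi)v^2|I|\le|v|\big(\beta_I(z)+\beta_I(h)\big)|I| .
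\]
To see the inequality when $0<\phi<1$, note that the chord of $h$ has value $\phi(1-\phi)|v||I|$ at $s_0$, whereas $h(s_0)\le|z(s_0)|\le|I|\beta_I(z)$.

If $s,\pi(s)\in I$ and $|s-s_0|>|I|\beta_I(z)/|v|+\bar\chi$, then $z(\pi(s))$ is nonzero and has the sign of $\hat z(s)$.
So $D\ne\hat D$ on a subset of $I$ of measure at most $2|I|\beta_I(z)/|v|+3\bar\chi$.
Consequently
\[
\int_I(Dv-u)^2\le6|v|\big(\beta_I(z)+\beta_I(h)\big)|I|+6v^2\bar\chi .
\]
Sum over all $I$ of level below $J$, for which $\sum_Iv^2|I|\le J\|\dot z\|_{L^2}^2$.
By Cauchy--Schwarz and \eqref{eq:jones}, the first terms total at most $24\sqrt J\|\dot z\|_{L^2}^2$.
Since $\bar\chi\le2^{-J}|I|$, the second terms total at most $6\|\dot z\|_{L^2}^2$.
\end{proof}

Both sides of Lemma~\ref{lem:neuron} add over neurons.
This is why the width does not appear in the next lemma.

\begin{lemma}[Chain Rule]\label{lem:chain}
Let $U(s)$, $s\in[0,\tau]$, be a Lipschitz path of weights with $\|U_l\|_\op\le2$ and $\|\dot U_l\|\le2^H$ for all $l$.
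Then for every $i$,
\[
\frac1J\sum_{j<J}\Big|F_i(U(\tau))-F_i(U(0))-\int_0^\tau\big\langle\nabla F_i(U(\pi(s))),\,E_j\dot U(s)\big\rangle\,ds\Big|\le C\tau\big(J^{-1/4}+\tau\big).
\]
\end{lemma}
\begin{proof}
Fix the input $x_i$.
The paths $z_l(s)$ and $h_l(s)$ are bounded by $C$ and $C$-Lipschitz.
A superscript $\pi$ denotes evaluation at time $\pi(s)$.
For $l<H$ put $R_{l,j}=D_l^\pi E_j\dot z_l-E_j\dot h_l$.
Summing Lemma~\ref{lem:neuron} over coordinates and using Cauchy--Schwarz gives
\begin{equation}\label{eq:R}
\frac1J\sum_{j<J}\int_0^\tau\|R_{l,j}\|\,ds\le C\tau J^{-1/4}.
\end{equation}
Fix $j$ and define
\[
\zeta_1=(E_j\dot U_1)x_i,\qquad \zeta_l=(E_j\dot U_l)h_{l-1}^\pi+U_l^\pi D_{l-1}^\pi\zeta_{l-1}.
\]
Unrolling this recursion shows that $y_i\zeta_H$ is the integrand in the lemma.
We have $\zeta_1=E_j\dot z_1$.
For $l\ge2$, average the identity $\dot z_l=\dot U_lh_{l-1}+U_l\dot h_{l-1}$.
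Since $U_l$ and $h_{l-1}$ vary by at most $C\tau$,
\[
\big\|E_j\dot z_l-(E_j\dot U_l)h_{l-1}^\pi-U_l^\pi E_j\dot h_{l-1}\big\|\le C\tau .
\]
Therefore
\[
\|\zeta_l-E_j\dot z_l\|\le2\|\zeta_{l-1}-E_j\dot z_{l-1}\|+2\|R_{l-1,j}\|+C\tau .
\]
Iterate up to $l=H$ and integrate.
The lemma follows from \eqref{eq:R} and $\int_0^\tau E_j\dot z_H=z_H(\tau)-z_H(0)$.
\end{proof}

\subsection{One Block of SGD Steps}\label{app:block}

Condition on the sample and the initialization.
Let $t_1$ be a stopping time with $S=S(V_{t_1})>0$.
Let $N_l\ge\|V_{l,t_1}\|_\op$ be positive numbers known at time $t_1$.
Put
\[
\Pi=\prod_{l\le H}N_l,\quad Q=\frac\Pi S,\quad \Lambda=\alpha S,\quad \xi=\Lambda^{-1/4},\quad
\bar\omega=\max_l\frac{\lambda_l}{N_l^2},\quad \omega_l=\frac{\lambda_l}{\bar\omega N_l^2}.
\]
The number $Q\ge1$ is the inverse normalized margin, and $\max_l\omega_l=1$.
In the coordinates $U_{l,t}=V_{l,t}/N_l$, Lemma~\ref{lem:basic} reads
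\[
U_{l,t+1}=U_{l,t}+\omega_l\chi_t\nabla_lF_{i_t}(U_t),\qquad \chi_t=\tilde\eta_t\Pi\bar\omega .
\]
Let $\tau_0=\xi/(\alpha\Pi)=\xi/(Q\Lambda)$.
The \emph{block} starting at $t_1$ ends at the first time $t_2$ with $\tau:=\sum_{t_1\le t<t_2}\chi_t\ge\tau_0$.
Define
\[
\bar Y_l=\frac1\tau\sum_{t_1\le t<t_2}\chi_t\nabla_lF_{i_t}(U_t),\qquad p_l=\|\bar Y_l\| .
\]
Then $\|V_{l,t_2}-V_{l,t_1}\|=\tau\omega_lp_lN_l$.
We write $\Delta$ for the increment over a block.

\begin{lemma}[Ascent without Smoothness]\label{lem:block}
Suppose $\Lambda\ge C$ and $\eta\Pi^2\bar\omega\le e^{\Lambda/4}$.
Then $t_2<\infty$, $\tau\le2\tau_0$ and $p_l\le C$.
For $t_1\le t\le t_2$ and all $l$ and $i$,
\begin{equation}\label{eq:within}
\|U_{l,t}-U_{l,t_1}\|\le C\tau_0\le1,\qquad \alpha|F_i(V_t)-F_i(V_{t_1})|\le C\xi\le1 .
\end{equation}
Moreover, with probability at least $1-Ce^{-\Lambda/4}$ given the past,
\begin{equation}\label{eq:ascent}
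\frac{\Delta S}S\ge Q\tau\Big(\sum_l\omega_lp_l^2-C\xi\Big).
\end{equation}
\end{lemma}
\begin{proof}
\emph{The steps are small.}
While the operator norms of the $U_l$ are at most $2$, each gradient $\nabla_lF_i(U)$ has norm at most $2^{H-1}$.
By induction, \eqref{eq:within} holds as long as the accumulated sum of the $\chi_t$ is at most $2\tau_0$.
Here we used $F_i(V)=\Pi F_i(U)$.
At such times $\alpha F_i(V_t)\ge\Lambda-1$, so
\[
\chi_t/\tau_0\le\eta\Pi^2\bar\omega\,e^{1-\Lambda}/\xi\le e^{-\Lambda/2}.
\]
Thus the last step overshoots $\tau_0$ by less than $\tau_0$.
The margins are bounded above within the block, so $\chi_t/\eta_t$ is bounded below.
Since $\sum_t\eta_t=\infty$, the block ends.

\emph{The sampling noise is small.}
Let $q$ and $q_t$ be the probability vectors with
\[
q_i\propto e^{-\alpha F_i(V_{t_1})},\qquad q_{t,i}\propto\big(1+e^{\alpha F_i(V_t)}\big)^{-1}.
\]
By \eqref{eq:within} and $e^{-\Lambda}\le\xi$, we have $\|q_t-q\|_1\le C\xi$.
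The value of $\chi_t$ when $i_t=i$ is proportional to $q_{t,i}$.
Hence
\[
\chi_t\Big(\nabla F_{i_t}(U_t)-\sum_iq_{t,i}\nabla F_i(U_t)\Big)\mathbf 1\{t<t_2\},\qquad t\ge t_1,
\]
are martingale differences.
Their squared norms sum to at most $C\tau_0^2e^{-\Lambda/2}$.
By Doob's inequality, with probability at least $1-Ce^{-\Lambda/4}$ all their partial sums have norm at most $\tau_0e^{-\Lambda/8}$.
We work on this event.

Interpolate the iterates linearly to a path $U(s)$ on $[0,\tau]$, giving step $t$ the duration $\chi_t$.
For $s$ in step $t$, let $\pi(s)$ be the start of the step, and put
\[
Y(s)=\nabla F_{i_t}(U_t),\qquad P(s)=\sum_iq_i\nabla F_i(U_t).
\]
Then $\dot U_l=\omega_lY_l$.
Every interval $I\subseteq[0,\tau]$ consists of whole steps and at most two partial steps, so
\[
\Big\|\int_I(Y-P)\Big\|\le C\xi|I|+C\tau e^{-\Lambda/8}.
\]
Take $J=\lfloor\Lambda/16\rfloor$.
Then $\chi_t\le4^{-J}\tau$, and $\|E_jY-E_jP\|\le C\xi$ pointwise for each $j<J$.

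\emph{The margin increases.}
For $j<J$, Jensen's inequality gives
\[
\int_0^\tau\ip{P}{E_j\dot U}=\sum_l\omega_l\int_0^\tau\ip{E_jP_l}{E_jY_l}
\ge\sum_l\omega_l\int_0^\tau\|E_jY_l\|^2-C\xi\tau\ge\tau\sum_l\omega_lp_l^2-C\xi\tau .
\]
Average over $j$ and apply Lemma~\ref{lem:chain} with weights $q_i$. This yields
\[
\sum_iq_i\,\Delta F_i(V)\ge\Pi\tau\Big(\sum_l\omega_lp_l^2-C\xi\Big).
\]
Finally, by Hoeffding's lemma,
\[
\Delta S=-\frac1\alpha\log\sum_iq_ie^{-\alpha\Delta F_i(V)}\ge\sum_iq_i\,\Delta F_i(V)-\frac\alpha2\max_i|\Delta F_i(V)|^2 .
\]
The last term is at most $C\xi^2/\alpha\le C\xi\Pi\tau$.
Dividing by $S$ proves \eqref{eq:ascent}.
\end{proof}

The next lemma replaces the Frobenius norm of the initialization by a quantity that does not depend on the width.
From now on $(B,\theta)$ is one of the pairs
\begin{equation}\label{eq:pairs}
\Big(1,\ \frac k{k+2}\Big)\ \text{ under Assumption~\ref{as:dim}},\qquad\text{or}\qquad(\sqrt n,\ 0)\ \text{ for any sample},
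\end{equation}
and $\nu=1/(1-\theta)$.

\begin{lemma}[Width-Free Euler Inequality]\label{lem:euler}
In the setting of Lemma~\ref{lem:block}, suppose that $\|V_l^0\|_\op\le5$ and $N_l\ge5+\|V_{l,t_1}-V_l^0\|$ for $l<H$.
There is a constant $C_1\ge1$ such that
\[
\frac1Q\le p_l+\frac{C_1B}{N_l}\,p_l^{1-\theta}+C\tau\quad(l<H),\qquad \frac1Q\le p_H+C\tau .
\]
\end{lemma}
\begin{proof}
Euler's identity, \eqref{eq:within} and $F_i(U_{t_1})\ge1/Q$ give $\ip{\bar Y_l}{U_{l,t_1}}\ge1/Q-C\tau$.
This proves the claim for $l=H$, since $U_{H,t_1}$ is a row vector of norm at most one.
For $l<H$, splitting $V_{l,t_1}$ into $V_l^0$ and $V_{l,t_1}-V_l^0$ gives
\begin{equation}\label{eq:split}
1/Q\le p_l+\ip{\bar Y_l}{V_l^0}/N_l+C\tau .
\end{equation}
We may assume $0<p_l\le1$, as the claim is otherwise immediate.

Cover the training inputs by $r$ balls of radius $\epsilon$.
Let $R$ be the orthogonal projection onto the span of the features $h_{l-1}$ of their centers, computed with the weights $U_{t_1}$.
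This feature map is $1$-Lipschitz.
So the features of every training input satisfy $\|(I-R)h_{l-1}\|\le\epsilon+C\tau$ throughout the block.
The matrix $\bar Y_l$ is a convex combination of matrices $\pm b_lh_{l-1}^\top$ with $\|b_l\|\le C$.
Also $\|V_l^0R\|\le5\sqrt r$.
Therefore
\[
|\ip{\bar Y_l}{V_l^0}|\le|\ip{\bar Y_l}{V_l^0R}|+|\ip{\bar Y_l}{V_l^0(I-R)}|\le5\sqrt r\,p_l+C(\epsilon+\tau).
\]
For the first pair in \eqref{eq:pairs} take $\epsilon=3p_l^{2/(k+2)}$, so that $\sqrt r\le p_l^{-\theta}$.
For the second take $\epsilon=0$ and $r=n$.
\end{proof}

\subsection{The Initial Phase}\label{app:warm}

We apply the perceptron argument \citep{novikoff,jtpoly} to the output layer.
Write $a_t=V_{H,t}^\top$ and $\psi_t(x)=h_{H-1}(x;V_t)$.
Let $t_0$ be the first time with $\alpha G(V_t)\ge L$.

\begin{lemma}\label{lem:warm}
Fix a sample with kernel margin $\gamma$.
Assume \eqref{eq:size} and $L\ge C(\eta+\log(n/(\gamma\delta)))$.
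There is a constant $c_0\in(0,1]$ such that the following hold with probability at least $1-\delta/2$:
\begin{enumerate}[nosep]
\item $t_0<T_0$, and $\|V_l^0\|_\op\le5$ and $\|V_{l,t_0}-V_l^0\|\le1$ for all $l$;
\item $G(V_{t_0})\ge c_0\gamma^2\|a_{t_0}\|$, and $\|\psi_{t_0}(x)-\psi_0(x)\|\le c_0\gamma^2/4$ for all unit vectors $x$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Initialization.}
A standard Gaussian matrix with at most $m$ rows and columns has operator norm above $3\sqrt m$ with probability at most $e^{-m/2}$ \citep{ds}.
Given the previous features $h,h'$ of two inputs, the inner product of their next features is an average of $m$ independent subexponential variables.
Its mean is $\|h\|\|h'\|\varphi\big(\ip h{h'}/(\|h\|\|h'\|)\big)$, and $\varphi$ is $1$-Lipschitz.
Apply Bernstein's inequality layer by layer, as in \citet{dfs}, with a union bound over pairs of inputs.
With probability at least $1-\delta/4$, we get $\|V_l^0\|_\op\le5$ for all $l$ and
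\[
\big|\ip{\psi_0(x_i)}{\psi_0(x_j)}-\cK(\ip{x_i}{x_j})\big|\le\gamma^2/2\qquad\text{for all }i,j .
\]
By the kernel margin, every convex combination of the vectors $y_i\psi_0(x_i)$ then has squared norm at least $\gamma^2/2$.
Normalizing the combination of least norm gives a unit vector $u$ with $y_i\ip u{\psi_0(x_i)}\ge\gamma/2$ for all $i$.
Condition on such an initialization.

\emph{The features move little.}
Put $g=L/\alpha$, $s_*=128g/\gamma^2$ and $s_t=\sum_{t'<t}\tilde\eta_{t'}$.
By \eqref{eq:size}, $s_*/\gamma^2$ is as small a constant as we wish.
Let $T$ be the first time with $s_T\ge s_*$.
Since $\tilde\eta_t\le\eta/\alpha\le s_*$, we have $s_t\le2s_*$ for $t\le T$.
By induction, $\|V_{l,t}-V_l^0\|\le Cs_*\le1$ for $t\le T$.
In particular $\tilde\eta_t/\eta_t$ is bounded below at these times, so $T<\infty$.
Choose $c_0$ so that $\|a_t\|\le Cs_*\le g/(c_0\gamma^2)$.
Then \eqref{eq:size} gives $\|\psi_t(x)-\psi_0(x)\|\le Cs_*\le c_0\gamma^2/4$ for $t\le T$.
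It remains to show that $t_0<T$ and $t_0<T_0$.

\emph{The margin is reached.}
Let $\bE_t$ denote expectation given the first $t$ steps.
For $t<t_0$, some example has margin below $g$. Hence
\[
\bE_t\tilde\eta_t\ge\frac{\eta_te^{-L}}{2\alpha n},\qquad
\bE_t\big[\tilde\eta_t\mathbf 1\{F_{i_t}(V_t)>2g\}\big]\le\frac{\eta_te^{-2L}}\alpha\le2ne^{-L}\,\bE_t\tilde\eta_t .
\]
Let $T'=\min\{t_0,T\}$ and $Z=\sum_{t<T'}\tilde\eta_tF_{i_t}(V_t)\mathbf 1\{F_{i_t}(V_t)>2g\}$.
Since $|F_i(V_t)|\le Cs_*$ for $t\le T$,
\[
\bE Z\le Cne^{-L}s_*^2,\qquad \bE\sum_{t<T'}\eta_t\le4\alpha ne^Ls_*=512\,nLe^L/\gamma^2 .
\]
By Markov's inequality, with probability at least $1-\delta/4$ we have both $Z\le gs_*$ and $\sum_{t<T'}\eta_t\le e^{2L}$.
The second bound says that $T'<T_0$.

Suppose that $t_0\ge T$ on this event.
The output layer obeys $a_{t+1}=a_t+\tilde\eta_ty_{i_t}\psi_t(x_{i_t})$ with $a_0=0$, so
\[
\|a_T\|^2\le2\sum_{t<T}\tilde\eta_tF_{i_t}(V_t)+C\frac\eta\alpha s_T\le4gs_T+2Z+gs_T\le7gs_T .
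\]
On the other hand $\ip u{a_T}\ge\gamma s_T/4$, so $\|a_T\|^2\ge\gamma^2s_*s_T/16=8gs_T$.
This contradiction proves $t_0<T$, and so $t_0=T'<T_0$.
\end{proof}

\subsection{The Margin Inequality}\label{app:key}

On the event of Lemma~\ref{lem:warm}, run consecutive blocks from time $t_0$.
Start with $N_l=6$ for $l<H$ and $N_H=\|a_{t_0}\|$.
After each block increase $N_l$ by the displacement of its layer:
\[
\Delta N_l=\|V_{l,t_2}-V_{l,t_1}\|=\tau\omega_lp_lN_l .
\]
This preserves the conditions on $N_l$ in Section~\ref{app:block}.
By \eqref{eq:within}, $\Delta N_l\le N_l$.
At time $t_0$ we have $S\ge G/2$.
So initially $\Lambda\ge L/2$ and
\[
Q\le Q_0:=2\cdot6^{H-1}/(c_0\gamma^2).
\]
Fix a number $Q_*\ge Q_0$ and put $\kappa=(4C_1BQ_*)^{-\nu}$.
Call a block \emph{admissible} if $Q\le Q_*$ at its start and at the start of every earlier block.

\begin{proposition}\label{prop:key}
Assume the hypotheses of Lemma~\ref{lem:warm} and $L\ge C\kappa^{-8}$.
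With probability at least $1-3\delta/4$, the conclusions of that lemma hold, and every admissible block satisfies the hypotheses of Lemma~\ref{lem:block} and
\begin{gather}
\Delta(\Lambda^2)\ge1,\qquad
\Delta(N_{l'}^2)\le\frac{C\lambda_{l'}}{\kappa\lambda_l}\,\Delta(N_l^2)\quad\text{for all }l,l',\label{eq:balance}\\
\Delta\log Q\le\varepsilon+\sum_{l<H}\min\Big\{\Delta\log N_l,\ C_1BQ^\theta\,\frac{\Delta N_l}{N_l^2}\Big\}.\label{eq:key}
\end{gather}
The errors $\varepsilon\ge0$ sum to at most $1$ over all admissible blocks.
\end{proposition}
\begin{proof}
Consider an admissible block, and suppose that the claims hold for all earlier blocks.
Then $\Lambda\ge L/2$.
So $\eta$ and $1/\kappa$ are at most $\Lambda$, and $\xi/\kappa^2$ is as small a constant as we wish.

\emph{Lemma~\ref{lem:block} applies.}
If $N_H\ge1$, then $\Pi^2\bar\omega\le\Pi^2\le(Q_*\Lambda)^2\le\Lambda^4$.
If $N_H<1$, summing \eqref{eq:balance} with $l=H$ over earlier blocks gives $N_{l'}^2\le C/\kappa$ for all $l'$.
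Then $\Pi^2\bar\omega=(\Pi/N_H)^2\le(C\Lambda)^H$.
In both cases $\eta\Pi^2\bar\omega\le e^{\Lambda/4}$.
Suppose for now that \eqref{eq:ascent} holds for this block.

\emph{Proof of \eqref{eq:balance}.}
In Lemma~\ref{lem:euler} we have $C\tau\le1/(2Q)$, so $p_l\ge\kappa$ for every $l$.
Some $\omega_l$ equals one, so \eqref{eq:ascent} gives
\begin{equation}\label{eq:gain}
\Delta\Lambda/\Lambda\ge Q\tau\kappa^2/2\ge\xi\kappa^2/(2\Lambda).
\end{equation}
Hence $\Delta(\Lambda^2)\ge\Lambda\xi\kappa^2\ge\Lambda\xi^2\ge1$.
Next, $\Delta(N_l^2)$ lies between two and three times $N_l\Delta N_l=\tau\lambda_lp_l/\bar\omega$.
Since $\kappa\le p_l\le C$, the second inequality in \eqref{eq:balance} follows.

\emph{Proof of \eqref{eq:key}.}
Put $X_l=C_1BQ^\theta$ for $l<H$ and $X_H=0$. We claim that
\[
Qp_l\ge(1-X_l/N_l)_+-CQ\tau .
\]
This is trivial if $p_l\ge1/Q$.
Otherwise $Qp_l^{1-\theta}\le Q^\theta$, and it follows from Lemma~\ref{lem:euler} and $p_l\ge0$.
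Insert it into \eqref{eq:ascent}, using $\tau\omega_lp_l=\Delta N_l/N_l\le C\tau$ and $\tau\le\xi$.
By \eqref{eq:within} and \eqref{eq:gain}, $0\le\Delta S/S\le C\xi/\Lambda\le CQ\tau$.
So passing from $\Delta S/S$ to $\Delta\log S$ costs at most $(\Delta S/S)^2\le C\xi Q\tau$.
We obtain
\[
\Delta\log S\ge\sum_{l\le H}\frac{\Delta N_l}{N_l}\Big(1-\frac{X_l}{N_l}\Big)_+-\varepsilon,\qquad \varepsilon=C\xi Q\tau .
\]
Subtract this from $\Delta\log\Pi=\sum_l\Delta\log N_l$.
Since $\Delta\log N_l\le\Delta N_l/N_l$, we get \eqref{eq:key}.

By \eqref{eq:gain}, $\varepsilon\le C\kappa^{-2}\Lambda^{-5/4}\Delta\Lambda$.
Since $\Delta\Lambda\le1$, comparison with an integral bounds the sum of the errors by $C\kappa^{-2}L^{-1/4}\le1$.

\emph{Probability.}
If block number $b\ge0$ is reached with no earlier failure of \eqref{eq:ascent}, it starts with $\Lambda^2\ge L^2/4+b$.
So a first failure in an admissible block has probability at most
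\[
\sum_{b\ge0}Ce^{-L/16-\sqrt b/8}\le\delta/4 .\qedhere
\]
\end{proof}

We record two consequences, both on the event of Proposition~\ref{prop:key}.

\begin{lemma}[Cost of One Layer]\label{lem:cost}
Consider consecutive admissible blocks that all start with $C_1BQ^\theta\le X$.
The terms of one layer $l$ in \eqref{eq:key} sum to at most $\log(2X)+2$.
They sum to at most $2$ if $N_l\ge X$ at the start.
\end{lemma}
\begin{proof}
On blocks that start with $N_l<X$, the increments of $\log N_l$ sum to at most $\log(2X)$.
On the others, $X\Delta N_l/N_l^2\le-2X\Delta(1/N_l)$, and these terms sum to at most $2$.
\end{proof}

\begin{lemma}\label{lem:all}
If every block is admissible, then $\|W_{l,t}\|_\op\to\infty$ for all $l$, and
\[
\inf_{t\ge t_0}\mar_\op(W_t)\ge\frac1{2^{H+1}Q_*},\qquad \liminf_{t\to\infty}\mar_F(W_t)\ge\frac1{2\cdot3^HQ_*}.
\]
\end{lemma}
\begin{proof}
The blocks cover all times $t\ge t_0$.
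Within a block, \eqref{eq:within} gives $G(V_t)\ge S/2\ge\Pi/(2Q_*)$.
It also bounds $\|V_{l,t}\|_\op$ and $\|V_{l,t}-V_l^0\|$ by $2N_l$.
This proves the first margin bound and shows that $\|V_{l,t}\|_\op\ge N_l/(2^HQ_*)$.

By the first inequality in \eqref{eq:balance}, $\Pi\ge S\to\infty$, so some $N_l$ tends to infinity.
By the second, they all do.
Hence every operator norm diverges, and eventually $\|V_{l,t}\|\le2N_l+\|V_l^0\|\le3N_l$.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:three}}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Use the first pair in \eqref{eq:pairs}, so $B=1$ and $\nu=(k+2)/2$. Define
\[
Q_j=(2e^{2H}C_1Q_{j-1})^\nu\quad(1\le j\le H-1),\qquad Q_*=Q_{H-1},\qquad M=C_1Q_* .
\]
Then $Q_*\le(2/\gamma)^{C\nu^{H-1}}$ and $1/\kappa\le(2/\gamma)^{C\nu^H}$.
If the constant in the theorem is large enough, Proposition~\ref{prop:key} applies to almost every sample.
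We work on its event.

\emph{The margin.}
List the hidden layers as $l_1,\dots,l_{H-1}$ in increasing order of scale.
Divide the blocks into consecutive stages.
For $j<H-1$, stage $j$ consists of the blocks after stage $j-1$ that start with $N_{l_j}<M$.
It may be empty.
Stage $H-1$ consists of all remaining blocks.

We show by induction on blocks that $Q\le Q_j$ throughout stage $j$, including its end.
The stage begins with $Q\le Q_{j-1}$.
Suppose that its blocks so far have started with $Q\le Q_j$, and sum \eqref{eq:key} over them.
\begin{itemize}[nosep]
\item A layer $l_i$ with $i<j$ has $N_{l_i}\ge M\ge C_1Q_j^\theta$. It contributes at most $2$ by Lemma~\ref{lem:cost}.
\item The layer $l_j$ contributes at most $\log(2C_1Q_j^\theta)+2$ by the same lemma.
\item A layer $l_i$ with $i>j$ has $\lambda_{l_i}/\lambda_{l_j}\le A^{-2}$. In this case $j<H-1$, so $N_{l_j}\le2M$ throughout the stage. By \eqref{eq:balance}, $N_{l_i}^2$ grows by at most $CM^2/(\kappa A^2)\le1$. So this layer contributes at most $1$.
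\end{itemize}
The errors contribute at most $1$.
At the end of the current block we therefore have
\[
Q\le2e^{2H}C_1Q_{j-1}Q_j^\theta=Q_j^{1-\theta}Q_j^\theta=Q_j .
\]
Thus every block is admissible, and Lemma~\ref{lem:all} gives (i) and (iii).

\emph{The test error.}
Let $\mu=2^{-H-1}/Q_*$.
For every $t\ge T_0$, the function $f(W_t;\cdot)/\prod_l\|W_{l,t}\|_\op$ is $1$-Lipschitz and has training margin at least $\mu$.
Using balls of radius $\mu/3$, partition the support of $\cP$ into $r\le2(9/\mu)^k$ cells, each with a single label and diameter less than $\mu$.
This partition does not depend on the sample.
A cell that contains a training point is classified correctly at every time $t\ge T_0$.

A fixed union of cells of mass greater than $u$ misses the sample with probability at most $e^{-nu}$.
There are $2^r$ such unions.
So with probability at least $1-\delta/4$, the empty cells have total mass at most $(r+\log(4/\delta))/n$.
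Since $r\le A$, this proves (ii).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:three}]
Use the first pair in \eqref{eq:pairs} with $k=d$.
Since $\|V_1^0\|\le5\sqrt d$, inequality \eqref{eq:split} also gives
\[
1/Q\le p_1+5\sqrt d\,p_1/N_1+C\tau .
\]
So we may take $X_1=5\sqrt d$ in the proof of \eqref{eq:key}.
As in Lemma~\ref{lem:cost}, the first layer then contributes at most $\log(10\sqrt d)+2$ in total.
The second contributes at most $\log(2C_1Q_*^\theta)+2$ over all admissible blocks.
After any admissible block we thus have $Q\le20e^5C_1\sqrt d\,Q_0Q_*^\theta$.

Choose $Q_*=(20e^5C_1\sqrt d\,Q_0)^\nu$.
Then every block is admissible, and $Q_*\le(2/\gamma)^{C\nu^2}$ as before.
The rest of the proof of Theorem~\ref{thm:main} applies unchanged.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:opt} and~\ref{thm:lower}}\label{app:rest}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
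Use $(B,\theta)=(\sqrt n,0)$ and $Q_*=eQ_0(2e^2C_1\sqrt n)^{H-1}$.
Then $1/\kappa\le(2n/\gamma)^C$, so Proposition~\ref{prop:key} applies.
By \eqref{eq:key} and Lemma~\ref{lem:cost} with $X=C_1\sqrt n$, we have $Q\le Q_*$ after every admissible block.
So all blocks are admissible, and Lemma~\ref{lem:all} proves the theorem with probability at least $1-3\delta/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $e_1,\dots,e_d$ be the standard basis, and let $v_j=(e_1+e_j)/\sqrt2$ for $2\le j\le d$.
With probability $1/2$ draw $(e_1,-1)$.
Otherwise draw $(v_j,+1)$ with $j$ uniform.
The support has $3^k$ points, so Assumption~\ref{as:dim} holds.

\emph{The kernel margin.}
The Taylor coefficients of $\cK$ form a probability vector with at least two positive entries.
By strict convexity, $k_1=\cK(1/\sqrt2)$ and $k_2=\cK(1/2)$ satisfy $k_2>k_1^2>0$.
Let $w$ be the midpoint of $k_1$ and $k_2/k_1$, and put
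\[
u(x)=\frac1{d-1}\sum_{j=2}^d\cK(\ip{v_j}x)-w\,\cK(\ip{e_1}x).
\]
Then $u(v_j)\ge k_2-wk_1>0$ and $u(e_1)=k_1-w<0$.
The Hilbert norm of $u$ is at most $1+w$.
So Assumption~\ref{as:margin} holds with a $\gamma$ that depends only on $H$.
We work on the event in the proof of Theorem~\ref{thm:opt}.

\emph{Early time.}
Let $\hat a=a_{t_0}/\|a_{t_0}\|$ and $\mu=c_0\gamma^2$.
By Lemma~\ref{lem:warm}, $y_i\ip{\hat a}{\psi_0(x_i)}\ge3\mu/4$ for all $i$.
A point misclassified at time $t_0$ has $y\ip{\hat a}{\psi_0(x)}\le\mu/4$.
The map $\psi_0$ is independent of the sample and has norm at most $5^{H-1}$.
Unit linear functionals of $\psi_0$ therefore have Rademacher complexity at most $C/\sqrt n$.

Consider the ramp loss that falls from one at $\mu/4$ to zero at $3\mu/4$.
By contraction and bounded differences \citep{bm}, its mean exceeds its empirical mean by at most $C\mu^{-1}\sqrt{\log(2/\delta)/n}$, uniformly over these functionals, outside an event of probability $\delta/4$.
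For $\hat a$ the empirical mean is zero.
This proves (i).

\emph{Late times.}
With probability $1-2^{-n}$ the sample contains $(e_1,-1)$.
Theorem~\ref{thm:opt} then gives a number $\mu'>0$ with
\[
f(V_t;e_1)\le-\mu'\prod_l\|V_{l,t}\|_\op\qquad\text{for all }t\ge T_0 .
\]
If $v_j$ is not in the sample, column $j$ of $V_1$ is never updated, so $\|V_{1,t}e_j\|\le5$.
Hence
\[
\sqrt2\,f(V_t;v_j)\le f(V_t;e_1)+5\prod_{l\ge2}\|V_{l,t}\|_\op
\le\big(5-\mu'\|V_{1,t}\|_\op\big)\prod_{l\ge2}\|V_{l,t}\|_\op .
\]
Since $\|V_{1,t}\|_\op\to\infty$, the right side is negative for all large $t$.
Every unseen positive point is then misclassified.
These points have total probability at least $\frac12\big(1-\frac n{d-1}\big)$, which proves (ii).
\end{proof}

\end{document}
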